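\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TR}{\Delta_{\mathrm{TR}}}
\newcommand{\pred}{\Delta m_f^{(k)}}
\newcommand{\ared}{\Delta f^{(k)}}
\newcommand{\equaldef}{\stackrel{\text{def}}{=}}

\title{\textbf{A Short Convergence Proof for the\\ Funnel Restoration SQP Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiessling, Leyffer, and Vanaret proved that their trust-region funnel method for sequential quadratic programming (SQP) either fails in its restoration phase, finds a Karush--Kuhn--Tucker (KKT) point, or has a feasible accumulation point that is a KKT point or violates the Mangasarian--Fromovitz constraint qualification. Their proof adapts the theory of filter methods. We give a shorter proof that uses only Taylor's theorem and Farkas' lemma. It rests on one observation: for a fixed small tolerance, the funnel cannot shrink below a fixed width until an approximately critical iterate has appeared. No separate proof of convergence to feasibility is needed, and there is no case distinction on the number of funnel reductions.
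\end{abstract}

\section{Introduction and Background}

This paper concerns the nonlinearly constrained optimization problem
\begin{equation}
\label{eq:NCO}\tag{NCO}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge 0,
\end{equation}
with smooth functions $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$. No convexity is assumed. A funnel method for \eqref{eq:NCO} keeps the constraint violation below a bound, the funnel width. Each iteration must either reduce the objective sufficiently or narrow the funnel.

The idea goes back to the tolerance tube of Zoppke-Donaldson \cite{Zoppke}. Gould and Toint \cite{GT} analyzed a funnel method for equality constraints, an interior-point version for inequalities was given in \cite{CGRT}, and complexity bounds for equality constraints were obtained in \cite{CRS}. Kiessling, Leyffer, and Vanaret \cite{KLV} put a funnel in place of the filter in the restoration SQP method of Fletcher and Leyffer \cite{FL}. Their main result, \cite[Theorem~2]{KLV}, is the global convergence of the trust-region version. All our references to \cite{KLV} are to its arXiv version.

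The proof in \cite{KLV}, which is the only one we know of, follows the filter analysis of Fletcher, Leyffer, and Toint \cite{FLT}. It first shows that the constraint violation tends to zero. It then takes from \cite{FLT} a lemma that supplies an interval of successful trust-region radii, uniformly over a neighborhood of a regular nonstationary point. Finally, it shows that the inner loop cannot skip this interval. This last step is carried out once for infinitely many funnel reductions and once for finitely many.

\paragraph{Contributions.}
We prove the same theorem from a property of the funnel that a filter lacks: one update can shrink the width by at most a fixed factor $\kappa$. Fix a small $t>0$ and suppose that no iterate is critical to tolerance $t$. Then the funnel is narrowed only at iterates whose violation exceeds $t^3$, so its width stays at least $\kappa t^3$. It is therefore narrowed finitely often. Every other iteration reduces $f$ by a fixed amount, which is impossible. This argument replaces the feasibility theorem and both cases of the earlier proof, and it involves no constraint qualification. To let $t\to0$ we need only one projection formula, instead of the uniform estimates of \cite{FLT}.

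Several ingredients are borrowed. The Taylor estimates, the comparison of a first-order decrease with second-order errors, the two cases in Lemma~\ref{lem:inner}, and the projection in Lemma~\ref{lem:lift} all come from \cite{FLT}. Bounding a parameter from below until an approximately critical point appears is the classical way to treat a trust-region radius \cite{CGT}. In the method of Bielschowsky and Gomes \cite{BG}, the permitted infeasibility is tied to a criticality measure by design. What we add is the lower bound on the funnel width for the method of \cite{KLV} (Lemma~\ref{lem:floor}) and the proof built on it.

\paragraph{Outline.}
After fixing notation, we state the algorithm in Section~\ref{sec:algorithm}. Section~\ref{sec:convergence} contains the complete proof. Section~\ref{sec:further} gives some by-products on which that proof does not depend, and Section~\ref{sec:conclusion} concludes.

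\subsection*{Notation and Necessary Optimality Conditions}

As in \cite{KLV}, superscripts index iterates, so that $f^{(k)}=f(x^{(k)})$. The columns of $\nabla c(x)\in\R^{n\times m}$ are the constraint gradients. We write $\|\cdot\|$ for the $\ell_\infty$ norm and $h(x)\equaldef\|c(x)\|_1$ for the constraint violation.

A feasible point $x$ is a \emph{KKT point} if $\nabla f(x)=\nabla c(x)\lambda+\mu$ for some $\lambda\in\R^m$ and $\mu\ge0$ with $\mu^Tx=0$. By Farkas' lemma \cite[Chapter~12]{NW}, a feasible point $x$ is not a KKT point if and only if some $s\in\R^n$ satisfies
\begin{equation}
\label{eq:farkas}
\nabla f(x)^Ts<0,\qquad \nabla c(x)^Ts=0,\qquad s_i\ge0\ \text{ whenever }x_i=0.
\end{equation}
The \emph{Mangasarian--Fromovitz constraint qualification} (MFCQ) holds at a feasible point $x$ if $\nabla c(x)$ has rank $m$ and some $s\in\R^n$ satisfies
\begin{equation}
\label{eq:mfcq}
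\|s\|<1,\qquad \nabla c(x)^Ts=0,\qquad s_i>0\ \text{ whenever }x_i=0.
\end{equation}
The condition $\|s\|<1$ is only a normalization.

\section{The Funnel Restoration SQP Algorithm}
\label{sec:algorithm}

For $x\ge0$ and $r>0$, the feasible set of the trust-region subproblem is
\[
D(x,r)\equaldef\{d\in\R^n:\ c(x)+\nabla c(x)^Td=0,\ \ x+d\ge0,\ \ \|d\|\le r\}.
\]
This set grows with $r$. With $W^{(k)}$ the Lagrangian Hessian used at iteration $k$, the predicted and actual reductions of the objective are
\[
\pred(d)\equaldef-(\nabla f^{(k)})^Td-\tfrac12d^TW^{(k)}d,
\qquad
\ared(d)\equaldef f^{(k)}-f(x^{(k)}+d).
\]
The subproblem $\mathit{QP}(x^{(k)},\TR)$ is to maximize $\pred$ over $D(x^{(k)},\TR)$.

\begin{algo}[Trust-region funnel restoration SQP \cite{KLV}]
\label{alg}
Fix $\beta,\delta,\kappa,\sigma\in(0,1)$, $0<\gamma\le\bar\gamma<1$, and $\TR^\circ>0$. Start from $x^{(0)}\ge0$ and a funnel width $\tau^{(0)}>0$ with $h^{(0)}\le\tau^{(0)}$. Iteration $k=0,1,\dots$ consists of the following steps, of which steps 2--4 form the \emph{inner loop}.
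\begin{enumerate}
\item If $x^{(k)}$ is a KKT point, stop. Otherwise choose $\TR\ge\TR^\circ$.
\item If $D(x^{(k)},\TR)=\emptyset$, call the restoration phase to look for a point $x\ge0$ with
\begin{equation}
\label{eq:exit}
h(x)\le\beta\min\{\tau^{(k)},h^{(k)}\}
\quad\text{and}\quad
D(x,r)\ne\emptyset\ \text{ for some }r\ge\TR^\circ.
\end{equation}
If it finds one, set $x^{(k+1)}=x$, call the iteration $h$-type, and go to step 5. Otherwise the run ends in this phase.
\item Compute a global solution $d$ of $\mathit{QP}(x^{(k)},\TR)$. If $d$ passes one of the two tests
\begin{align}
&\pred(d)\ge\delta(h^{(k)})^2,\quad h(x^{(k)}+d)\le\tau^{(k)},\quad \ared(d)\ge\sigma\pred(d),\tag{$f$-type}\\
&\pred(d)<\delta(h^{(k)})^2,\quad h(x^{(k)}+d)\le\beta\tau^{(k)},\tag{$h$-type}
\end{align}
set $d^{(k)}=d$ and $x^{(k+1)}=x^{(k)}+d$, name the iteration after that test, and go to step 5.
\item Reject $d$, replace $\TR$ by a value in $[\gamma\|d\|,\bar\gamma\TR]$, and return to step 2.
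\item Set $\tau^{(k+1)}=\tau^{(k)}$ if the iteration is $f$-type, and $\tau^{(k+1)}=(1-\kappa)h^{(k+1)}+\kappa\tau^{(k)}$ if it is $h$-type.
\end{enumerate}
\end{algo}

This description makes explicit the conventions of the convergence proof in \cite{KLV}. That proof takes global solutions of the subproblems, stops at KKT points, and does not model the internal steps of the restoration phase. It starts each inner loop with a radius of at least $\TR^\circ$; Proposition~\ref{prop:noreset} shows that this reset can be dropped after an accepted step. It also uses that a rejection at most halves the radius. Step 4 is more general and allows, for instance, both $\TR/2$ and $\|d\|/2$. The radius stays positive, because a zero step forces $h^{(k)}=0$ and passes the $f$-type test.

The restoration phase may be any procedure that generates points $y^{(1)},y^{(2)},\ldots\ge0$ and returns the first one that satisfies \eqref{eq:exit}. It \emph{fails} if none does. If it halts without success, we regard its last point as repeated forever.

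An $h$-type iteration has $h^{(k+1)}\le\beta\tau^{(k)}$. With $\theta\equaldef\kappa+(1-\kappa)\beta<1$, steps 3 and 5 therefore give
\begin{equation}
\label{eq:funnel}
h^{(k)}\le\tau^{(k)},\qquad
0<\kappa\tau^{(k)}\le\tau^{(k+1)}\le\tau^{(k)},\qquad
\tau^{(k+1)}\le\theta\tau^{(k)}\ \text{ if iteration $k$ is $h$-type}.
\end{equation}

\section{Global Convergence of the Trust-Region Funnel SQP Algorithm}
\label{sec:convergence}

We work under the hypotheses of \cite{KLV}.

\begin{assumption}[Standard assumptions]
\label{ass}
The iterates, including those of the restoration phase, belong to a compact set $X$. The functions $f$ and $c$ are of class $C^2$ on an open neighborhood of $X$. The Hessians $W^{(k)}$ are uniformly bounded.
\end{assumption}

Choose $\bar r>0$ so that the compact set of points within distance $\bar r$ of $X$ lies in this neighborhood. By Taylor's theorem, there is a constant $C>0$ such that
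\begin{equation}
\label{eq:taylor}
h(x^{(k)}+d)\le C\|d\|^2
\quad\text{and}\quad
|\ared(d)-\pred(d)|\le C\|d\|^2
\end{equation}
for all $k$ and all $d\in D(x^{(k)},\bar r)$. Fix $t_0\in(0,1]$ so small that
\begin{equation}
\label{eq:t0}
t_0^2\le\min\{\TR^\circ,\gamma\bar r\}
\quad\text{and}\quad
Ct_0/\gamma^2\le\min\{\kappa,1-\sigma\}.
\end{equation}

\subsection{Approximately Critical Iterates}

\begin{definition}
Let $t>0$. The iterate $x^{(k)}$ is \emph{$t$-critical} if $h^{(k)}\le t^3$ and no $d\in D(x^{(k)},t^2)$ satisfies $\pred(d)\ge t^3$.
\end{definition}

The threshold $t^3$ is chosen to be small compared with the radius $t^2$ and large compared with the Taylor errors, which have order $t^4$ at that radius.

\begin{lemma}
\label{lem:step}
Let $0<t\le t_0$. Suppose that $h^{(k)}\le t^3$, that $\tau^{(k)}\ge\kappa t^3$, and that $x^{(k)}$ is not $t$-critical. Then the inner loop, started from any radius $\TR\ge t^2$, keeps $\TR\ge t^2$ and ends with an $f$-type step satisfying $\pred(d^{(k)})\ge t^3$.
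\end{lemma}

\begin{proof}
Consider a pass through the loop with $\TR\ge t^2$. Since $x^{(k)}$ is not $t$-critical and $D(x^{(k)},t^2)\subseteq D(x^{(k)},\TR)$, the subproblem is feasible and its solution $d$ satisfies
\[
\pred(d)\ge t^3\ge\delta(h^{(k)})^2.
\]
So $d$ is either accepted as an $f$-type step or rejected. If $\|d\|\le t^2/\gamma$, it is accepted, because \eqref{eq:taylor} and \eqref{eq:t0} give
\[
h(x^{(k)}+d)\le\kappa t^3\le\tau^{(k)}
\quad\text{and}\quad
\ared(d)\ge\pred(d)-(1-\sigma)t^3\ge\sigma\pred(d).
\]
Hence a rejection leaves a radius of at least $\gamma\|d\|>t^2$, and the same reasoning applies to the next pass. Each rejection multiplies the radius by at most $\bar\gamma<1$, so there are finitely many.
\end{proof}

\begin{lemma}
\label{lem:inner}
Every inner loop accepts a step or calls the restoration phase after finitely many passes.
\end{lemma}

\begin{proof}
In an infinite inner loop the steps $d$ tend to zero and satisfy $c^{(k)}+(\nabla c^{(k)})^Td=0$, so $h^{(k)}=0$. By step 1, $x^{(k)}$ is not a KKT point. Take $s$ satisfying \eqref{eq:farkas} at $x^{(k)}$, with $\|s\|=1$. For small $t$ we have $\tau^{(k)}\ge\kappa t^3$, $t^2s\in D(x^{(k)},t^2)$, and
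\[
\pred(t^2s)=-t^2(\nabla f^{(k)})^Ts+O(t^4)\ge t^3.
\]
Lemma~\ref{lem:step} then shows that the loop ends, a contradiction.
\end{proof}

The next lemma is the core of the proof.

\begin{lemma}
\label{lem:floor}
Suppose that the sequence $\{x^{(k)}\}$ is infinite. If $0<t\le t_0$ and $\tau^{(K)}\ge\kappa t^3$, then $x^{(k)}$ is $t$-critical for some $k\ge K$.
\end{lemma}

\begin{proof}
Suppose not. We show by induction that
\begin{equation}
\label{eq:floor}
\tau^{(k)}\ge\kappa t^3\qquad\text{for all }k\ge K.
\end{equation}
Assume this bound for some $k\ge K$. If $h^{(k)}>t^3$, then $\tau^{(k+1)}\ge\kappa\tau^{(k)}\ge\kappa h^{(k)}>\kappa t^3$ by \eqref{eq:funnel}. If $h^{(k)}\le t^3$, then iteration $k$ is $f$-type by Lemma~\ref{lem:step}, so $\tau^{(k+1)}=\tau^{(k)}$. This proves \eqref{eq:floor}.

By \eqref{eq:funnel} and \eqref{eq:floor}, only finitely many iterations are $h$-type. Every $f$-type iteration $k\ge K$ has $\pred(d^{(k)})\ge\delta t^6$, by the $f$-type test if $h^{(k)}>t^3$ and by Lemma~\ref{lem:step} otherwise. Thus $f^{(k)}-f^{(k+1)}\ge\sigma\delta t^6$ for all large $k$. This is impossible, because $f$ is bounded on $X$.
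\end{proof}

\subsection{Convergence to Stationary Points}

It remains to let $t$ tend to zero. The following lemma does not involve the algorithm.

\begin{lemma}
\label{lem:lift}
Let MFCQ hold at a feasible point $x^*\in X$, and let $s$ satisfy \eqref{eq:mfcq} at $x^*$. Suppose that points $y^{(j)}\ge0$ and radii $r_j>0$ satisfy $y^{(j)}\to x^*$, $r_j\to0$, and $h(y^{(j)})/r_j\to0$. Then there are vectors $s^{(j)}\to s$ such that $r_js^{(j)}\in D(y^{(j)},r_j)$ for all large $j$.
\end{lemma}

\begin{proof}
The matrices $A_j\equaldef\nabla c(y^{(j)})$ converge to $\nabla c(x^*)$, which has rank $m$. For large $j$ we may therefore set
\[
s^{(j)}\equaldef s-A_j(A_j^TA_j)^{-1}\bigl(c(y^{(j)})/r_j+A_j^Ts\bigr).
\]
Then $c(y^{(j)})+r_jA_j^Ts^{(j)}=0$. Both $c(y^{(j)})/r_j$ and $A_j^Ts$ tend to zero, so $s^{(j)}\to s$ and eventually $\|s^{(j)}\|\le1$. Finally, $y_i^{(j)}+r_js_i^{(j)}\ge0$ for large $j$: if $x_i^*>0$, this quantity tends to $x_i^*$, and if $x_i^*=0$, then $s_i^{(j)}\to s_i>0$.
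\end{proof}

\begin{theorem}[Theorem 2 in \cite{KLV}]
\label{thm}
Under Assumption~\ref{ass}, a run of Algorithm~\ref{alg} ends in one of three ways.
\begin{enumerate}
\item A restoration phase fails to find a point satisfying \eqref{eq:exit}, and every accumulation point of that phase is infeasible.
\item Some iterate $x^{(k)}$ is a KKT point of \eqref{eq:NCO}; equivalently, $d=0$ is a first-order solution of its subproblem.
\item The iterates have a feasible accumulation point that is a KKT point or violates MFCQ.
\end{enumerate}
If the sequence $\{x^{(k)}\}$ is infinite, outcome 3 holds for this sequence itself.
\end{theorem}

The restoration method is assumed in \cite{KLV} to be convergent. Outcome 1 then says that its limit is infeasible.

\begin{proof}
Suppose first that $\{x^{(k)}\}$ is infinite. Choose $t_j\in(0,t_0]$, $j\ge1$, with $t_j\to0$ and $\kappa t_j^3\le\tau^{(j)}$. By Lemma~\ref{lem:floor}, there are indices $k_j\ge j$ such that $x^{(k_j)}$ is $t_j$-critical. Passing to a subsequence, we may assume that $x^{(k_j)}\to x^*\in X$. Since $x^{(k_j)}\ge0$ and $h^{(k_j)}\le t_j^3$, the point $x^*$ is feasible.

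Assume that $x^*$ satisfies MFCQ and is not a KKT point. Take a solution of \eqref{eq:farkas}, add a small positive multiple of a solution of \eqref{eq:mfcq}, and rescale. This gives a solution $s$ of \eqref{eq:mfcq} with $\nabla f(x^*)^Ts<0$. Lemma~\ref{lem:lift} with $r_j=t_j^2$ provides $s^{(j)}\to s$ such that $t_j^2s^{(j)}\in D(x^{(k_j)},t_j^2)$ for large $j$. Because $x^{(k_j)}$ is $t_j$-critical,
\[
t_j>t_j^{-2}\,\Delta m_f^{(k_j)}(t_j^2s^{(j)})=-(\nabla f^{(k_j)})^Ts^{(j)}+O(t_j^2).
\]
In the limit, $\nabla f(x^*)^Ts\ge0$, a contradiction. So outcome 3 holds.

If $\{x^{(k)}\}$ is finite, then by Lemma~\ref{lem:inner} either outcome 2 holds or the restoration phase fails at some iteration $k$. In the latter case $h^{(k)}>0$, since otherwise $0\in D(x^{(k)},\TR)$. Unless outcome 1 holds, a subsequence of the restoration iterates $y^{(j)}$ converges to a feasible point $x^*$. If MFCQ held at $x^*$, Lemma~\ref{lem:lift} with $r_j=h(y^{(j)})^{1/2}+1/j$ would give $D(y^{(j)},\TR^\circ)\ne\emptyset$ for large $j$ in this subsequence. As $h(y^{(j)})\to0$ along it, some $y^{(j)}$ would satisfy \eqref{eq:exit}. So MFCQ fails at $x^*$, and outcome 3 holds.
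\end{proof}

\section{Further Consequences}
\label{sec:further}

The proof in \cite{KLV} uses the reset $\TR\ge\TR^\circ$ of step 1, but the pseudocode there carries the radius over from one iteration to the next. The theorem holds under that reading too.

\begin{proposition}
\label{prop:noreset}
Let $\TR^{(k)}$ be the radius chosen in step 1 of iteration $k$. Theorem~\ref{thm} remains true if, after a step has been accepted in step 3 with radius $\TR$, we require only $\TR^{(k+1)}\ge\min\{\TR,\TR^\circ\}$.
\end{proposition}

\begin{proof}
Lemmas~\ref{lem:step}, \ref{lem:inner}, and \ref{lem:lift} are unaffected. For the theorem it suffices to prove Lemma~\ref{lem:floor} for $K\ge1$, with the weaker conclusion that some $x^{(k)}$, $k\ge K$, is $u$-critical for some $u\in(0,t]$. Suppose this is false, and put $u_k\equaldef\min\{t,(\TR^{(k)})^{1/2}\}>0$.

For $k\ge K$, the inequality $h^{(k)}\le t^3$ implies $h^{(k)}\le u_k^3$. Indeed, if $u_k<t$, then $\TR^{(k)}=u_k^2<\TR^\circ$. So $x^{(k)}$ was reached by a subproblem step of length at most $u_k^2$, and $h^{(k)}\le Cu_k^4\le u_k^3$ by \eqref{eq:taylor} and \eqref{eq:t0}. The induction for \eqref{eq:floor} therefore goes through when Lemma~\ref{lem:step} is applied with $u_k$ in place of $t$.

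Hence all late iterations are $f$-type. Since $f$ is bounded, the $f$-type test gives $\pred(d^{(k)})\to0$ and $h^{(k)}\to0$. Lemma~\ref{lem:step} now applies with $u_k$ for every large $k$ and yields $u_{k+1}\ge u_k$ and $\pred(d^{(k)})\ge u_k^3$. This contradicts $\pred(d^{(k)})\to0$.
\end{proof}

The two remarks below concern Algorithm~\ref{alg} as stated.

\begin{remark}
The two cases of the proof in \cite{KLV} also indicate which accumulation points satisfy outcome 3, and this information is not lost here. We showed that every limit of $t_j$-critical iterates with $t_j\to0$ does. If infinitely many iterations are $h$-type, then $\tau^{(k)}\to0$, and by Lemma~\ref{lem:step} each late $h$-type iteration starts from a $(\tau^{(k)})^{1/3}$-critical iterate. So every accumulation point of these iterates qualifies. In any other infinite run, $\tau^{(k)}$ is eventually constant while $\pred(d^{(k)})$ and $h^{(k)}$ tend to zero. For each small $t$, Lemma~\ref{lem:step} then forces all late iterates to be $t$-critical, so every accumulation point qualifies.
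\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:floor} is quantitative. Let $t\le t_0$ and $\kappa t^3\le\tau^{(0)}$. Before the first $t$-critical iterate, there are at most $\log(\tau^{(0)}/(\kappa t^3))/\log(1/\theta)$ $h$-type iterations, and at most $(\max_Xf-\min_Xf)/(\sigma\delta t^6)$ consecutive $f$-type iterations. Unless the run ends earlier, a $t$-critical iterate thus appears within $O(t^{-6}\log(1/t))$ iterations as $t\to0$. Each restoration phase counts as one iteration in this bound.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence theorem of \cite{KLV} can be proved without quoting any result on filter methods. The inequality $\tau^{(k+1)}\ge\kappa h^{(k)}$ keeps the funnel open until an approximately critical iterate appears, and the boundedness of $f$ forces such an iterate to appear. The constraint qualification enters only in the passage to the limit. As in \cite{KLV}, the theorem covers the trust-region method and not its line-search counterpart.

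\end{document}
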